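\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Okumura's Theorem on School Choice Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Take a constrained efficient stable matching, and permute the seats uniformly
at random within groups of students who share the same preferences and
priorities. Okumura (2026) shows that the resulting lottery treats equals
equally, is ex ante stable, and is ordinally undominated among ex ante stable
lotteries. This note gives a short, self-contained proof of his theorem. The
theory of ex ante stable improvement cycles is replaced by one sorting step
and the Birkhoff--von Neumann decomposition.

\textbf{JEL classification}: C78, D63, D47

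\textbf{Keywords:} School choice lottery, Ex ante stability, Equal treatment
of equals, Ordinal dominance

\section{Introduction}

When priorities contain ties, a school district may have to randomize in order
to treat identical students alike. Kesten and \"{U}nver (2015) propose ex ante
stability as a fairness criterion for such lotteries, and seek lotteries that
are efficient subject to it.

Okumura (2026) finds a simple way to obtain one. He starts from a constrained
efficient matching, which the algorithm of Erdil and Ergin (2008) supplies,
and shuffles the seats within each group of equals, as in Okumura (2025). His
main theorem says that the outcome satisfies equal treatment of equals, is ex
ante stable, and is ordinally undominated among ex ante stable lotteries.

However, the last property has a less simple proof. Okumura's argument, the
only one that we know of, rests on Proposition 5 of Kesten and \"{U}nver
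(2015), which characterizes undominated lotteries by the absence of ex ante
stable improvement cycles. One direction of that result produces a cycle at
the shuffled lottery. The cycle is then carried back to the initial matching,
where the other direction gives a contradiction.

This note proves the whole theorem without that characterization. The proof
has two parts. First, ex ante stability depends only on the expected number of
seats that each group holds at each school, so these seats can be divided
among the members in any way. Second, given a dominating lottery, we sort each
group's expected seats from best to worst and hand them out one unit at a
time, beginning with the member who is best placed in the initial matching.
Then nobody ever does worse than in that matching, and constrained efficiency
applies directly. The only other tool is the Birkhoff--von Neumann theorem,
which involves neither preferences nor priorities. We include its short proof.

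The ingredients have precedents. The first part is the observation behind
Okumura (2026, Proposition 1). That ex ante stability passes to every matching
in a decomposition is known from Kesten and \"{U}nver (2015); see also Aziz
and Klaus (2019). The sorting step is the usual quantile coupling for
stochastic dominance. Shmoys and Tardos (1993) cut sorted fractional
assignments into unit pieces in the same way for a scheduling problem, and
related constructions appear in Teo and Sethuraman (1998) and Budish et al.\
(2013). Our contribution is to apply this device to groups of equals, which
reduces the theorem to the definition of constrained efficiency.

\section{Model}

We use the model of Okumura (2026). There are a finite set $I$ of students and
a finite set $C$ of schools. School $c$ has a quota $q_{c}\in\mathbb{N}$, and
$\sum_{c\in C}q_{c}\geq|I|$. Student $i$ has a strict preference order $P_{i}$
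over $C$, and $cR_{i}d$ means $cP_{i}d$ or $c=d$. School $c$ has a complete
and transitive priority order $\succsim_{c}$ over $I$, with strict part
$\succ_{c}$ and ties $\sim_{c}$.

A \textbf{matching} is a map $\mu:I\rightarrow C$ such that each set
$\mu(c)=\{i\mid\mu(i)=c\}$ has at most $q_{c}$ members. It is \textbf{stable}
if no students $i,j$ satisfy $\mu(j)P_{i}\mu(i)$ and $i\succ_{\mu(j)}j$. A
stable matching $\mu$ is \textbf{constrained efficient} if no stable matching
Pareto dominates it; that is, if $\mu$ itself is the only stable matching
$\nu$ with $\nu(i)R_{i}\mu(i)$ for all $i$.

A \textbf{lottery} $\lambda$ is a probability distribution over matchings, and
$\lambda^{\mu}$ denotes the lottery concentrated on $\mu$. Let
$p_{\lambda}(i,c)$ be the probability that $\lambda$ assigns $i$ to $c$, and
let
\begin{equation*}
\bar{F}(c,i,\lambda)=\sum_{d:\,dR_{i}c}p_{\lambda}(i,d).
\end{equation*}
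We say that $\lambda$ \textbf{ordinally dominates} $\lambda^{\prime}$ if
$\bar{F}(c,i,\lambda)\geq\bar{F}(c,i,\lambda^{\prime})$ for all $i$ and $c$,
with at least one strict inequality.

A lottery $\lambda$ has \textbf{ex ante justified envy} if some students $i,j$
and schools $c,d$ satisfy
\begin{equation*}
cP_{i}d,\quad i\succ_{c}j,\quad p_{\lambda}(i,d)>0,\quad p_{\lambda}(j,c)>0.
\end{equation*}
Otherwise, it is \textbf{ex ante stable}. Directly from the definitions,
$\lambda^{\mu}$ is ex ante stable when $\mu$ is stable, and every matching in
the support of an ex ante stable lottery is stable.

The students are partitioned into \textbf{groups of equals}
$I_{1},\ldots,I_{N}$. Members of one group have the same preferences and are
tied at every school; members of different groups need not differ in either
respect. We write $R^{n}$ for the relation $R_{i}$ common to all $i\in I_{n}$.
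A lottery $\lambda$ satisfies \textbf{equal treatment of equals (ETE)} if
$p_{\lambda}(i,\cdot)=p_{\lambda}(j,\cdot)$ whenever $i$ and $j$ are in the
same group.

The \textbf{ETE reassignment} of $\lambda^{\mu}$ draws $\pi$ uniformly from
the permutations of $I$ that map every group to itself, and assigns each
student $i$ to $\mu(\pi(i))$. For $i\in I_{n}$, the student $\pi(i)$ is
uniformly distributed on $I_{n}$. Hence this lottery, say $\lambda^{\ast}$,
satisfies
\begin{equation}
p_{\lambda^{\ast}}(i,c)=\frac{|I_{n}\cap\mu(c)|}{|I_{n}|}
\quad\text{for all }i\in I_{n}\text{ and }c\in C.  \label{ete}
\end{equation}

Finally, we recall the Birkhoff--von Neumann theorem in its form with quotas,
together with the textbook proof.

\begin{lemma}
(Birkhoff 1946; von Neumann 1953) Let $y$ be a nonnegative $I\times C$ matrix
in which every row sums to one and every column $c$ sums to at most $q_{c}$.
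Then $y=p_{\lambda}$ for some lottery $\lambda$.
\end{lemma}

\textbf{Proof.} These matrices form a polytope whose integer points are the
matchings, so it suffices to show that a non-integer point $y$ is not a
vertex. Join $i$ to $c$ whenever $0<y(i,c)<1$. No student has degree one.
Thus the graph contains a cycle, or a path between two schools of degree one.
Such a school has a non-integer column sum, so its quota is slack. Let $z$ be
alternately $+1$ and $-1$ along the cycle or path, and zero elsewhere. Then
both $y+\varepsilon z$ and $y-\varepsilon z$ lie in the polytope for small
$\varepsilon>0$. \textbf{Q.E.D.}

\section{Ex ante stability}

The \textbf{group totals} of a lottery $\lambda$ are the numbers
$x_{\lambda}(n,c)=\sum_{i\in I_{n}}p_{\lambda}(i,c)$. Thus $x_{\lambda}(n,c)$
is the expected number of members of $I_{n}$ at $c$, and
\begin{equation}
\sum_{i\in I_{n}}\bar{F}(c,i,\lambda)=\sum_{d:\,dR^{n}c}x_{\lambda}(n,d).
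\label{sum}
\end{equation}
First, we compare lotteries whose group totals agree.

\begin{proposition}
Let two lotteries have the same group totals. If one is ex ante stable, then
so is the other. Moreover, neither ordinally dominates the other.
\end{proposition}

\textbf{Proof.} Since equals share preferences and priorities, $\lambda$ has
ex ante justified envy exactly when $x_{\lambda}(n,d)>0$ and
$x_{\lambda}(m,c)>0$ for some $n,m,c,d$ such that the members of $I_{n}$
prefer $c$ to $d$ and have higher priority at $c$ than those of $I_{m}$. This
condition depends on $\lambda$ only through its group totals. For the second
claim, ordinal domination would make the left side of (\ref{sum}) differ
between the two lotteries for some $n$ and $c$, whereas the right sides agree.
\textbf{Q.E.D.}

\medskip

Second, we prove the main result, which is Theorem 1 of Okumura (2026).

\begin{theorem}
Let $\mu^{\ast}$ be a constrained efficient matching, and let $\lambda^{\ast}$
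be the ETE reassignment of $\lambda^{\mu^{\ast}}$. Then $\lambda^{\ast}$
satisfies ETE and is ex ante stable, and no ex ante stable lottery ordinally
dominates it.
\end{theorem}

\textbf{Proof.} By (\ref{ete}), $\lambda^{\ast}$ satisfies ETE and has the
same group totals as $\lambda^{\mu^{\ast}}$. Hence it is ex ante stable by
Proposition 1.

Suppose that an ex ante stable lottery $\lambda$ ordinally dominates
$\lambda^{\ast}$. For each group $I_{n}$, list the members as
$i_{1},\ldots,i_{K}$ so that
\begin{equation*}
\mu^{\ast}(i_{1})\,R^{n}\,\mu^{\ast}(i_{2})\,R^{n}\cdots R^{n}\,
\mu^{\ast}(i_{K}).
\end{equation*}
Cut $[0,K]$ into consecutive intervals $J_{c}$ of lengths $x_{\lambda}(n,c)$,
one for each school, running from the group's best school to its worst. Give
the $k$th unit to $i_{k}$; that is, let
\begin{equation*}
y(i_{k},c)=\text{the length of }J_{c}\cap[k-1,k].
\end{equation*}
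Every row of $y$ sums to one, and $\sum_{i\in I_{n}}y(i,c)=x_{\lambda}(n,c)$.
In particular, column $c$ sums to the expected enrollment of $c$ under
$\lambda$, which is at most $q_{c}$. By Lemma 1, $y=p_{\lambda^{\prime}}$ for
some lottery $\lambda^{\prime}$. It has the same group totals as $\lambda$, so
it is ex ante stable by Proposition 1.

Now let $c=\mu^{\ast}(i_{k})$. By (\ref{sum}) and ordinal domination, the
intervals $J_{d}$ with $dR^{n}c$ fill an initial segment of length
\begin{equation*}
\sum_{d:\,dR^{n}c}x_{\lambda}(n,d)\geq\sum_{d:\,dR^{n}c}x_{\lambda^{\ast}}(n,d)
=\left\vert\{i\in I_{n}\mid\mu^{\ast}(i)R^{n}c\}\right\vert\geq k.
\end{equation*}
This segment contains $[k-1,k]$, so $\lambda^{\prime}$ never assigns $i_{k}$
to a school worse than $\mu^{\ast}(i_{k})$.

Thus every matching $\nu$ in the support of $\lambda^{\prime}$ is stable and
satisfies $\nu(i)R_{i}\mu^{\ast}(i)$ for all $i$. Constrained efficiency gives
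$\nu=\mu^{\ast}$, so $\lambda^{\prime}=\lambda^{\mu^{\ast}}$. Therefore,
$\lambda$ has the same group totals as $\lambda^{\mu^{\ast}}$, and hence as
$\lambda^{\ast}$. By Proposition 1, $\lambda$ does not ordinally dominate
$\lambda^{\ast}$, a contradiction. \textbf{Q.E.D.}

\medskip

We close with three remarks. First, vacant seats need no separate argument in
this proof. They do need attention in an argument by improvement cycles. For
example, with one student and two one-seat schools, placing the student at her
second choice is ex ante stable in the above sense and is dominated, although
there is no cycle to trade along.

Second, the theorem remains true if students may be indifferent between
schools, with each $R_{i}$ a weak order shared within the group and $P_{i}$
its strict part. Constrained efficiency then means that no stable matching
makes all students weakly better off and some student strictly better off.
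Order the intervals of indifferent schools arbitrarily. Only the last
paragraph of the proof changes: each $i$ is now indifferent between $\nu(i)$
and $\mu^{\ast}(i)$, so
$\bar{F}(c,i,\lambda^{\prime})=\bar{F}(c,i,\lambda^{\mu^{\ast}})$ for all $c$.
The sums in (\ref{sum}) therefore agree for $\lambda$ and $\lambda^{\ast}$,
which again excludes domination.

Third, the ex ante stability of $\lambda$ is used once, to ensure that the
matchings formed after sorting are stable. It cannot be weakened to ex post
stability, which asks only that the matchings in the support of $\lambda$ be
stable; see Okumura (2026, Example 1), an example credited there to Minoru
Kitahara.

\section*{References}

\begin{description}
\item Aziz, H., Klaus, B. 2019. Random Matching under Priorities: Stability
and No Envy Concepts. Social Choice and Welfare 53, 213--259.

\item Birkhoff, G. 1946. Tres observaciones sobre el \'{a}lgebra lineal.
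Universidad Nacional de Tucum\'{a}n, Revista, Serie A 5, 147--151.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing Random
Allocation Mechanisms: Theory and Applications. American Economic Review 103,
585--623.

\item Erdil, A., Ergin, H. 2008. What's the Matter with Tie-Breaking?
Improving Efficiency in School Choice. American Economic Review 98, 669--689.

\item Kesten, O., \"{U}nver, M. U. 2015. A Theory of School-Choice Lotteries.
Theoretical Economics 10, 543--595.

\item Okumura, Y. 2025. Equal Treatment of Equals and Efficiency in
Probabilistic Assignments. arXiv:2508.14522.

\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries.
arXiv:2605.06721.

\item Shmoys, D. B., Tardos, \'{E}. 1993. An Approximation Algorithm for the
Generalized Assignment Problem. Mathematical Programming 62, 461--474.

\item Teo, C.-P., Sethuraman, J. 1998. The Geometry of Fractional Stable
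Matchings and Its Applications. Mathematics of Operations Research 23,
874--891.

\item von Neumann, J. 1953. A Certain Zero-Sum Two-Person Game Equivalent to
the Optimal Assignment Problem. In Kuhn, H. W., Tucker, A. W. (eds.),
Contributions to the Theory of Games II, Princeton University Press, 5--12.
\end{description}

\end{document}
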